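# The Douglas–Rachford Algorithm with Nonresonant Error Sequences in Euclidean Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which error sequences $\{e_n\}$ the Douglas–Rachford algorithm tolerates in $\mathbb R^d$ when its operator is evaluated at $x_n+e_n$ instead of $x_n$. We introduce an explicit norm that measures the resonance of the errors with the algorithm for two lines in a plane. For every solvable inclusion with two maximally monotone operators, $N$ unrelaxed steps violate the Fejér inequality by at most $C_{d,\varepsilon}N^\varepsilon$ times this norm. For $d\ge2$, two lines are therefore the worst case, up to a factor of this form. Call a sequence nonresonant if its initial segments have bounded norms. If $\{(n+1)^\varepsilon e_n\}$ is nonresonant for some $\varepsilon>0$, then the Mann iteration with a constant relaxation in $(0,1]$ and the Halpern iteration with the usual parameters converge for all these problems. If $\{e_n\}$ fails to be nonresonant, then the unrelaxed algorithm is unbounded for some solvable problem in $\mathbb R^{d+2}$. Sharp decay exponents follow for random and for oscillating errors that are not summable. The sufficient condition fails in infinite dimensions.

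**Keywords.** Douglas–Rachford algorithm; Halpern iteration; Nonsummable errors; Resonance; Von Neumann inequality.

## 1. Introduction

Let $H=\mathbb R^d$ carry its usual inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$, and let $A,B:H\to2^H$ be maximally monotone. We consider the inclusion problem
$$0\in(A+B)x,\tag{1.1}$$
which is always assumed to have a solution. The Douglas–Rachford algorithm (DRA) [8, 14] solves it by means of the resolvents $J_{\gamma A}=(I+\gamma A)^{-1}$ and $J_{\gamma B}$, where $\gamma>0$. Since the computation is rarely exact, one needs to know which errors the algorithm can absorb.

In 1976, Rockafellar [17] proved that the proximal point method converges when $\sum_n\|e_n\|<\infty$. In 1992, Eckstein and Bertsekas [9] transferred this condition to DRA. Combettes [7] and Svaiter [19] later refined the convergence theory under summable errors.

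In 2022, Wang and Wang [22] studied the inexact steps
$$y_n=J_{\gamma B}(x_n+e_n),\qquad z_n=J_{\gamma A}(2y_n-x_n-e_n),\tag{1.2}$$
followed by the Mann update
$$x_{n+1}=x_n+\alpha_n(z_n-y_n+e_n)\tag{1.3}$$
or by the Halpern update
$$x_{n+1}=\lambda_nu+(1-\lambda_n)(x_n+e_n+z_n-y_n).\tag{1.4}$$
They proved convergence in Hilbert spaces when $\|e_n\|$ is at most $\eta_n$ times the current residual and $\eta_n$ tends to zero fast enough. Related results concern relative tolerances [20], nonsummable tolerances for anchored methods [4, 23], and errors that are only bounded [13].

These criteria restrict the sizes of the errors and take no account of cancellation. Cancellation is used in stochastic approximation. Martingale arguments give almost sure convergence for each fixed problem [5, 16], and necessary and sufficient deterministic noise conditions are known for an isolated, strictly attracting solution [12, 21]. Problem (1.1) need not have such a solution. To our knowledge, no comparable description of its admissible error sequences is available.

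In this paper, we give such a description, up to an arbitrarily small power of $n$. Put
$$\mathcal R(e_0,\dots,e_{N-1})^2=\max_{\varphi\in\mathbb R}\sum_{k,n=0}^{N-1}(\cos\varphi)^{|n-k|}\cos\big((n-k)\varphi\big)\langle e_k,e_n\rangle .\tag{1.5}$$
The sum is the energy that the coordinates of the errors supply to DRA for two lines at angle $\varphi$. We call $\{e_n\}$ *nonresonant* if (1.5) is bounded in $N$. Our results are as follows.

1. For $\alpha_n\equiv1$, $N$ steps violate the Fejér inequality by at most $C_{d,\varepsilon}N^\varepsilon\mathcal R$, for every $\varepsilon>0$. If $d\ge2$, some pair of lines gives a violation of at least $\mathcal R/\sqrt d$ (Theorem 3.2).
2. If $\{(n+1)^\varepsilon e_n\}$ is nonresonant for some $\varepsilon>0$, then (1.3) with $\alpha_n\equiv\alpha\in(0,1]$ converges. So does (1.4) with $\lambda_n\to0$ and $\sum\lambda_n=\infty$. Any summable errors may be added (Theorems 4.2 and 4.3).
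3. If $\{e_n\}$ fails to be nonresonant, then (1.3) with $\alpha_n\equiv1$ is unbounded for some solvable problem in $\mathbb R^{d+2}$ (Theorem 4.4).

Thus a test on linear problems in the plane almost decides the behavior of all monotone problems in Euclidean spaces. No smoothness, strong monotonicity or error bound is assumed. The proof also yields a version of von Neumann's inequality [15] for nonlinear nonexpansive maps of $\mathbb R^d$, with a loss of $C_{d,\varepsilon}N^\varepsilon$.

## 2. Preliminaries

A map $T$ is *nonexpansive* if it is $1$-Lipschitz. It is *firmly nonexpansive* if
$$\|Tx-Ty\|^2+\|(I-T)x-(I-T)y\|^2\le\|x-y\|^2\quad\text{for all }x,y.$$

**Lemma 2.1** ([3])**.** *The map $T=J_{\gamma A}(2J_{\gamma B}-I)+I-J_{\gamma B}$ is firmly nonexpansive, $\operatorname{Fix}T$ is closed and convex, and $\operatorname{zer}(A+B)=J_{\gamma B}(\operatorname{Fix}T)$. Every firmly nonexpansive map of $H$ arises in this way with $B=0$.*

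With $v_n=x_n+e_n$, the steps (1.2) give $y_n-z_n=v_n-Tv_n$. For $\alpha_n\equiv1$, (1.3) reads $x_{n+1}=Tv_n$.

For a finitely supported $c:\mathbb Z\to\mathbb C^d$, let $\hat c(\theta)=\sum_nc_n\mathrm e^{-in\theta}$. The sign $\int$ refers to $d\theta/2\pi$ on $[-\pi,\pi)$, and $\|c\|_1$, $\|c\|_2$ are the usual sequence norms. For any sequence $c$, we write $c_I$ for its restriction to an interval $I$, extended by zero. For $|\zeta|\le1$, put
$$E_\zeta(c)=\sum_n\|c_n\|^2+2\operatorname{Re}\sum_{k<n}\zeta^{n-k}\langle c_k,c_n\rangle .$$

**Definition 2.2.** Set
$$\mathcal R(c)=\max_{|\zeta-1/2|\le1/2}E_\zeta(c)^{1/2},\qquad\mathcal M(c)=\max_\theta\|\hat c(\theta)\|.$$
A sequence $\{e_n\}_{n\ge0}$ is *nonresonant* if $\sup_N\mathcal R(e_{[0,N)})<\infty$. It is *strictly nonresonant* if $\{(n+1)^\varepsilon e_n\}$ is nonresonant for some $\varepsilon>0$.

Since $E_\zeta(c)$ is harmonic in $\zeta$, its maximum is attained at a boundary point $\zeta=\mathrm e^{i\varphi}\cos\varphi$. This gives (1.5). For $|\zeta|<1$,
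$$E_\zeta(c)=\int\|\hat c\|^2\,\mathsf P_\zeta,\qquad \mathsf P_\zeta(\theta)=\frac{1-|\zeta|^2}{|\mathrm e^{i\theta}-\zeta|^2}.\tag{2.1}$$
Hence $E_\zeta^{1/2}$ is a seminorm, $\mathcal R$ and $\mathcal M$ are translation invariant norms, and
$$\|c\|_2\le\mathcal R(c)\le\mathcal M(c)\le\|c\|_1 .$$

For an integer $\ell\ge1$, let $b_\ell=\ell^{-1}\mathbf 1_{[0,\ell)}$. From $|\hat b_\ell(\theta)|=|\sin(\ell\theta/2)/(\ell\sin(\theta/2))|$ we get
$$|\hat b_\ell(\theta)|\le\min\Big\{1,\frac{\pi}{\ell|\theta|}\Big\}\quad(|\theta|\le\pi),\qquad|\hat b_\ell(\theta)|\ge\frac2\pi\quad(|\theta|\le\pi/\ell).\tag{2.2}$$

**Lemma 2.3.** (i) *Let $|\zeta-\frac12|=\frac12$, $\xi_0=0$ and $\xi_{n+1}=\zeta(\xi_n+c_n)$ in $\mathbb C$. Then*
$$E_\zeta(c_{[0,N)})=|\xi_N|^2+\sum_{n=0}^{N-1}|\xi_n+c_n-\xi_{n+1}|^2 .$$
(ii) *For every $\theta_0$, one has $\int|\hat b_\ell(\theta-\theta_0)|^2\|\hat c(\theta)\|^2\le22\,\mathcal M(c)^2/\ell$. If $\ell\theta_0^2\le1$, then $\mathcal M$ can be replaced by $\mathcal R$.*

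*Proof.* (i) As $|\zeta|^2+|1-\zeta|^2=1$, the right side equals $\sum_{n<N}(|\xi_n+c_n|^2-|\xi_n|^2)$. Now insert $\xi_n=\sum_{0\le k<n}\zeta^{n-k}c_k$.

(ii) Take $\zeta=(1-\frac1{2\ell})\mathrm e^{i\theta_0}$. For $|x|\le\pi$, (2.2) gives
$$\mathsf P_\zeta(\theta_0+x)\ge\frac{\ell}{2(1+\ell^2x^2)}\ge\frac{\ell\,|\hat b_\ell(x)|^2}{2(1+\pi^2)}.$$
Apply (2.1). If $\ell\theta_0^2\le1$, then $|\zeta|\le\cos\theta_0$, which means that $|\zeta-\frac12|\le\frac12$. □

**Lemma 2.4.** *A sequence $h$ is strictly nonresonant if and only if there are $C,\delta>0$ with*
$$\mathcal R(h_{[a,b)})\le C(a+1)^{-\delta}\qquad(0\le a<b).\tag{2.3}$$
*It suffices to check (2.3) for large $a$ and $b\le2a$.*

*Proof.* The last assertion follows by splitting an interval into dyadic pieces. If $\mu$ is positive and monotone on $I$, then $(\mu c)_I$ is a combination of restrictions of $c$ to subintervals, with nonnegative coefficients of sum $\max_I\mu$. Taking $\mu_n=(n+1)^{-\varepsilon}$ proves (2.3) with $\delta=\varepsilon$. For the converse, take $\mu_n=(n+1)^{\delta/2}$ on each dyadic piece and sum. □

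## 3. The Resonance Estimate

The following lemma underlies both convergence theorems. It starts from an observation familiar in nonlinear ergodic theory [1, 6]: inner products along an orbit are almost invariant under time shifts. In finite dimensions, we deduce from this that an inexact orbit is concentrated near few frequencies at every scale.

**Lemma 3.1.** *Let $T:\mathbb R^d\to\mathbb R^d$ satisfy $T0=0$. Assume one of the following:*

(a) *$T$ is nonexpansive, and $\|\cdot\|_*=\mathcal M$;*

(b) *$T$ is firmly nonexpansive, and $\|\cdot\|_*=\mathcal R$.*

*Let $v:\mathbb Z\to\mathbb R^d$ vanish outside $N$ consecutive integers, and put $p_n=v_{n+1}-Tv_n$. Then, for every $\varepsilon>0$ and every finitely supported $c:\mathbb Z\to\mathbb R^d$,*
$$\Big|\sum_n\langle c_n,v_n\rangle\Big|\le C_{d,\varepsilon}N^\varepsilon\|c\|_*\|p\|_* ,$$
*where $C_{d,\varepsilon}\ge1$ depends only on $d$ and $\varepsilon$.*

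*Proof.* We may assume that $v\ne0$, so that $p\ne0$, and that $v$ is supported in $[0,N)$. Fix an integer $r\ge1+24/\varepsilon$, and put
$$\nu=2d+3+r,\qquad m=\max\{\nu+2,\lceil N^{2/(r-1)}\rceil\}.$$
In this proof, the constants in $\lesssim$ and $O(\cdot)$ depend only on $d$ and $r$.

*Step 1. Normalization.* Let $\Gamma=\sup\{\sum_n\langle c_n,v_n\rangle:\|c\|_*\le1\}$. It is finite, since $\Gamma\le\|v\|_2$. Replacing $v$ by $tv$ and $T$ by $tT(\cdot/t)$, we arrange that
$$\|p\|_*(\Gamma+\|p\|_*)=1.\tag{3.1}$$
We shall prove that $\Gamma\lesssim m^6$. Before rescaling, this says that $\Gamma^2\lesssim m^{12}\|p\|_*(\Gamma+\|p\|_*)$. It follows that $\Gamma\lesssim m^{12}\|p\|_*\lesssim N^\varepsilon\|p\|_*$, as required.

By (3.1), $\|p\|_2\le\|p\|_*\le1$, and $|\sum_n\langle p_{n+h},v_n\rangle|\le1$ for every $h\in\mathbb Z$. Since $\|v_{n+1}\|\le\|v_n\|+\|p_n\|$,
$$\|v_n\|\le\sqrt N,\qquad\|v\|_2^2\le N^2\le m^{r-1}.\tag{3.2}$$
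Define the nonnegative numbers
$$\beta_n=\|v_n\|^2-\|Tv_n\|^2,\qquad\delta(n,k)=\|v_n-v_k\|^2-\|Tv_n-Tv_k\|^2 .$$
Put $g_n=v_n-Tv_n=v_n-v_{n+1}+p_n$ and
$$\Delta(n,k)=\langle v_n,v_k\rangle-\langle Tv_n,Tv_k\rangle=\langle g_n,v_k\rangle+\langle v_n,g_k\rangle-\langle g_n,g_k\rangle.\tag{3.3}$$
Then $\Delta(n,k)=\frac12(\beta_n+\beta_k-\delta(n,k))$. Therefore
$$\Lambda(n,k):=\beta_n+\beta_k-\Delta(n,k)\ \ge\ \max\{|\Delta(n,k)|,\ \beta_n/2\}.$$
Using $Tv_n=v_{n+1}-p_n$ and telescoping, we obtain
$$\sum_n\beta_n\le2\sum_n\langle p_n,v_{n+1}\rangle\le2,$$
$$\sum_n\delta(n,n+h)\le2\sum_n\langle p_n-p_{n+h},v_{n+1}-v_{n+h+1}\rangle\le8 .$$
Thus $\sum_n\Lambda(n,n+h)\le6$ for every $h$. Define
$$\sigma_\ell(s,t)=\frac1\ell\sum_{|n-s|\le\nu\ell}\ \sum_{|k-t|\le\nu\ell}\Lambda(n,k).$$
Summation along diagonals gives
$$\sigma_\ell(s,t)\lesssim1,\qquad\sum_{s\in\ell\mathbb Z}\sigma_\ell(s,s)\lesssim1.\tag{3.4}$$
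In case (b), we also have $\|g_n\|^2\le\beta_n$, and hence
$$\int|\mathrm e^{i\theta}-1|^2\|\hat v\|^2=\|p-g\|_2^2\le9.\tag{3.5}$$

*Step 2. A local linear recurrence.* Let $\ell$ be a power of $m$, and let $L=m\ell$. Write $\tilde v=b_\ell*v$ and $\tilde p=b_\ell*p$. For $S\in L\mathbb Z$, put
$$\eta(S)=m^2\sigma_L(S,S)+L\sum_{|n-S|\le\nu L}\|\tilde p_n\|^2 .$$
Lemma 2.3(ii) with $\theta_0=0$ gives $\|\tilde p\|_2^2\le22/\ell$. Together with (3.4), this yields
$$\sum_{S\in L\mathbb Z}\eta(S)\lesssim m^2.\tag{3.6}$$
We claim that for each $S$ there is a real sequence $\phi$, supported in $\ell\mathbb Z\cap[-dL,dL]$, such that
$$\phi(0)=1,\qquad|\phi(k)|\le d/m\quad(k\ne0),\qquad\|\phi\|_1\le d+1,\tag{3.7}$$
$$\|(\phi*\tilde v)_n\|^2\lesssim\eta(S)\qquad(|n-S|\le2L).\tag{3.8}$$

Fix $j\in\{1,\dots,m\}$. The $d+1$ vectors $\tilde v_{S-2L-kj\ell}$, $0\le k\le d$, are linearly dependent. Divide a nontrivial relation by a coefficient of largest modulus, and move that coefficient to the origin. We obtain a sequence $\phi_j$ with at most $d+1$ nonzero terms, supported in $\{kj\ell:|k|\le d\}$, such that $|\phi_j|\le1=\phi_j(0)$ and
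$$(\phi_j*\tilde v)_{n_j}=0\quad\text{for some }n_j\in[S-(d+2)L,\,S-2L].$$

This relation persists approximately at later times. Indeed, let $\omega=\phi_j*b_\ell$ and $Y=\omega*v$, so that $|\omega|\le1/\ell$. For $n_j\le n\le S+2L$,
$$\|(\omega*Tv)_n\|^2=\|Y_n\|^2-\sum_{k,k'}\omega(n-k)\omega(n-k')\Delta(k,k')\le\|Y_n\|^2+\xi,$$
where $\xi=L\ell^{-2}\sigma_L(S,S)$, because all the indices $k,k'$ involved are within $\nu L$ of $S$. Also $Y_{n+1}=(\omega*Tv)_n+(\phi_j*\tilde p)_n$. By induction and the Cauchy–Schwarz inequality,
$$\|Y_n\|\le\sqrt{(n-n_j)\xi}+\sum_{k=n_j}^{n-1}\|(\phi_j*\tilde p)_k\|\lesssim\sqrt{\eta(S)} .$$
Now take $\phi=\frac1m\sum_j\phi_j$. A nonzero integer has at most $d$ representations $kj$ with $|k|\le d$ and $j\ge1$. Hence (3.7) and (3.8) hold.

*Step 3. Passing from one scale to the next.* Call $S,S+\ell,\dots,S+(m-1)\ell$ the *children* of $S\in L\mathbb Z$. Let $X$ and $X'$ be sets of children of $S$ and $S'$, each with $q\ge1$ elements. We claim that
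$$\frac1{q^2}\sum_{s\in X}\sum_{t\in X'}\sigma_\ell(s,t)\lesssim\frac{\sigma_L(S,S')}q+\eta(S)+\eta(S').\tag{3.9}$$

Let $w=b_\ell*b_\ell$. It is supported in $[0,2\ell)$, it satisfies $0\le w\le1/\ell$, and $\sum_{s\in\ell\mathbb Z}w(s-n)=1/\ell$ for every $n$. A bar will denote convolution with $w$ in each variable. Then
$$\bar v=b_\ell*\tilde v,\qquad\ell\bar g_n=\tilde v_{n-\ell+1}-\tilde v_{n+1}+\sum_{k=0}^{\ell-1}\tilde p_{n-k}.$$
By (3.7) and (3.8),
$$\|(\phi*\bar v)_s\|+\ell\|(\phi*\bar g)_s\|\lesssim\sqrt{\eta(S)}\qquad(|s-S|\le2L-\ell).$$
Let $\phi'$ be the sequence attached to $S'$. For $s,t\in\ell\mathbb Z$ with $|s-S|,|t-S'|\le2L-\ell$, the last expression in (3.3) gives
$$\ell\,\Big|\sum_{k,k'}\phi(k)\phi'(k')\bar\Delta(s-k,t-k')\Big|\lesssim\eta(S)+\eta(S').\tag{3.10}$$

Let $G$ and $G'$ consist of the points of $\ell\mathbb Z$ within $(d+2)L$ of $S$ and of $S'$, respectively. Put
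$$\rho(s)=\frac\ell m\sum_{t\in G'}\bar\Lambda(s,t),\qquad\rho'(t)=\frac\ell m\sum_{s\in G}\bar\Lambda(s,t).$$
The properties of $w$ imply that
$$\sum_{s\in G}\rho(s)=\sum_{t\in G'}\rho'(t)\le\sigma_L(S,S').\tag{3.11}$$
Since $\Lambda(n,k)\ge\beta_n/2$, we also have $\ell\bar\beta_s\le\sigma_L(S,S)\le\eta(S)$ for $s\in G$, and likewise for $S'$. Isolate the term $k=k'=0$ in (3.10), and bound the other terms by (3.7) and $|\bar\Delta|\le\bar\Lambda$. As $\bar\Lambda(s,t)=\bar\beta_s+\bar\beta_t-\bar\Delta(s,t)$, we find, for $s,t$ as in (3.10),
$$\ell\bar\Lambda(s,t)\lesssim\rho(s)+\rho'(t)+\frac{\sigma_L(S,S')}m+\eta(S)+\eta(S').\tag{3.12}$$

Finally, for $s\in X$ and $t\in X'$, we have $\sigma_\ell(s,t)\le\sum\ell\bar\Lambda(s',t')$. Here the sum runs over $s',t'\in\ell\mathbb Z$ with $|s'-s|,|t'-t|\le(\nu+2)\ell$. Since $m\ge\nu+2$, (3.12) applies to each term. Averaging over $X\times X'$ and using (3.11) and $q\le m$, we obtain (3.9).

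*Step 4. Regular sets.* The *nodes of level $j$*, for $0\le j\le r$, are the points of $m^j\mathbb Z\cap[0,m^r)$. They form a tree with one root, at level $r$. Let $F$ be a nonempty set of nodes of level $j$, and let $F_i$ be the set of its ancestors of level $i$, with $F_j=F$. Call $F$ *regular of type* $(q_j,\dots,q_{r-1})$ if each $q_i$ is a power of $2$ and each node of $F_{i+1}$ has exactly $q_i$ children in $F_i$. There are $O((\log m)^r)$ types.

Every $F$ has a regular subset with $\gtrsim|F|/(\log m)^r$ elements. This is a standard pigeonhole argument; compare [11]. Group the parents by the largest power of $2$ not exceeding their number of children. Keep the group with the most children, and discard the children in excess of that power. Repeat at each higher level. At every stage the current nodes carry equally many elements of $F$, so a factor $O(\log m)$ is lost.

Let $F,F'$ be regular of the same type. Put $k_i=|F_i|=|F_i'|$, and let $\Sigma_i$ be the mean of $\sigma_{m^i}$ on $F_i\times F_i'$. Since $k_i=q_ik_{i+1}$ and $q_i\le m$, (3.9) and (3.6) give
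$$k_i\Sigma_i\lesssim k_{i+1}\Sigma_{i+1}+m^3 .$$
By (3.4), $k_r\Sigma_r\lesssim1$. There are at most $r$ steps, so $k_j\Sigma_j\lesssim m^3$. Hence
$$\sigma_{m^j}(s,t)\lesssim m^3/|F|\quad\text{for some }s\in F,\ t\in F'.\tag{3.13}$$

*Step 5. There are few heavy arcs.* For $\ell=m^j$, divide $[-\pi,\pi)$ into $2\ell$ equal *arcs of level $j$*. Call such an arc $Q$ *heavy* if
$$\int_Q\|\hat v\|^2>m^4\ell,$$
and *light* otherwise. By (3.2), a heavy arc has $\ell<N^2$ and $j\le r-2$. Let $\theta_Q$ be the point of the closure of $Q$ nearest to $0$. In case (b), (3.5) shows that $\ell\theta_Q^2\le9\pi^2/(4m^4)\le1$ for heavy $Q$. In both cases, Lemma 2.3(ii) therefore gives
$$\int|\hat b_\ell(\theta-\theta_Q)|^2\|\hat c(\theta)\|^2\le\frac{22}\ell\|c\|_*^2\qquad(Q\text{ heavy}).\tag{3.14}$$

We claim that each level has $O(m^2)$ heavy arcs. We may assume that $\ell\ge m$. For a heavy $Q$, put
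$$\chi(n)=b_\ell^{*r}(n)\,\mathrm e^{in\theta_Q},\qquad V=\chi*v,\qquad W=\chi*Tv,\qquad Z=W-\mathrm e^{i\theta_Q}V,$$
where $b_\ell^{*r}$ is the $r$-fold convolution power. Then $|\chi|\le1/\ell$, $\chi$ is supported in $[0,r\ell)$, and $V$ is supported in $[0,m^r)$. By (2.2), $\|V\|_2^2\gtrsim m^4\ell$. Moreover,
$$\hat Z=(\mathrm e^{i\theta}-\mathrm e^{i\theta_Q})\hat\chi\hat v-\hat\chi\hat p .$$
Split the first term at angular distance $m/\ell$ from $\theta_Q$. By (2.2), (3.2) and (3.14),
$$\|Z\|_2\le\frac m\ell\|V\|_2+2\Big(\frac\pi m\Big)^rN+\Big(\frac{22}\ell\Big)^{1/2}\le C_0\frac m\ell\|V\|_2,$$
where $C_0\lesssim1$. Here we used $N\sqrt\ell\le N^2\le m^r$ and $\ell^{-1/2}\lesssim\|V\|_2/\ell$.

It follows that at least half of $\|V\|_2^2$ comes from the times $n$ at which
$$\|Z_n\|\le2C_0\frac m\ell\|V_n\|\quad\text{and}\quad\|V_n\|^2\ge\frac{\|V\|_2^2}{4m^r}.\tag{3.15}$$
At these times, $m^{-r}\lesssim\|V_n\|^2\le m^r$. Fix a partition of the unit sphere of $\mathbb C^d$ into $O(1)$ cells of diameter at most $1$. Classify the times in (3.15) by the cell of $V_n/\|V_n\|$ and by the number $a\in2^{\mathbb Z}$ with $a\le\|V_n\|<2a$. There are $O(\log m)$ classes, so one of them carries $\gtrsim m^4\ell/\log m$ of $\|V\|_2^2$.

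Take the nodes $s$ of level $j$ for which $[s,s+\ell)$ meets this class, and pass to a regular subset $F_Q$ as in Step 4. Then
$$|F_Q|\,a^2\gtrsim m^4/(\log m)^{r+1}\gtrsim m^3.\tag{3.16}$$
Label $Q$ by $a$, the cell, and the type of $F_Q$. The number of labels is $O((\log m)^{r+1})=O(m)$.

Let $Q,Q'$ have the same label, and use primes for the objects attached to $Q'$. By (3.13) and (3.16), $\sigma_\ell(s,t)\lesssim a^2$ for some $s\in F_Q$ and $t\in F_{Q'}$. Choose times $n\in[s,s+\ell)$ and $k\in[t,t+\ell)$ from the two selected classes. By (3.3),
$$\big|\langle V_n,V'_k\rangle-\langle W_n,W'_k\rangle\big|=\Big|\sum_{h,h'}\chi(n-h)\overline{\chi'(k-h')}\,\Delta(h,h')\Big|\le\frac{\sigma_\ell(s,t)}\ell\lesssim\frac{a^2}\ell .$$
On the other hand, (3.15) and $m\le\ell$ give
$$\langle V_n,V'_k\rangle-\langle W_n,W'_k\rangle=\big(1-\mathrm e^{i(\theta_Q-\theta_{Q'})}\big)\langle V_n,V'_k\rangle+O(ma^2/\ell).$$
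The two directions lie in one cell, so $|\langle V_n,V'_k\rangle|\ge a^2/2$. Consequently $|\mathrm e^{i\theta_Q}-\mathrm e^{i\theta_{Q'}}|\lesssim m/\ell$. Each label is thus shared by $O(m)$ arcs, which proves the claim.

*Step 6. Conclusion.* The light arcs all of whose ancestors are heavy partition $[-\pi,\pi)$. By Step 5, there are $O(m^3)$ of them. Let $\|c\|_*\le1$, and let $Q$ be one of these arcs, of length $\pi/\ell$. Then $\int_Q\|\hat c\|^2\lesssim m/\ell$. For $\ell=1$ this follows from $\|c\|_2\le1$. For $\ell>1$ it follows from (2.2) and (3.14) applied to the parent of $Q$. By Parseval's identity,
$$\Big|\sum_n\langle c_n,v_n\rangle\Big|\le\sum_Q\Big(\int_Q\|\hat c\|^2\Big)^{1/2}\Big(\int_Q\|\hat v\|^2\Big)^{1/2}\lesssim m^3\cdot m^{5/2}.$$
Hence $\Gamma\lesssim m^6$. □

For $x^*\in\operatorname{Fix}T$, define
$$\mathcal E_N=\Big(\|x_N-x^*\|^2+\sum_{n=0}^{N-1}\|y_n-z_n\|^2\Big)^{1/2}.$$
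The Fejér inequality for the exact, unrelaxed algorithm is $\mathcal E_N\le\|x_0-x^*\|$.

**Theorem 3.2.** *Let $\varepsilon>0$, and let $e=(e_0,\dots,e_{N-1})$ be any finite sequence in $\mathbb R^d$. Then the following hold.*

(i) *For all maximally monotone $A,B$ on $\mathbb R^d$, all $x^*\in\operatorname{Fix}T$ and all $x_0$, iteration (1.2)–(1.3) with $\alpha_n\equiv1$ satisfies*
$$\mathcal E_N\le\|x_0-x^*\|+4C_{d,\varepsilon}N^\varepsilon\,\mathcal R(e).$$

(ii) *If $d\ge2$, then there are two lines through $0$ such that, for their normal cone operators $A,B$ and $x_0=x^*=0$, the same iteration satisfies $\mathcal E_N\ge\mathcal R(e)/\sqrt d$.*

(iii) *If $T$ is any nonexpansive map of $\mathbb R^d$, $Tx^*=x^*$ and $x_{n+1}=T(x_n+e_n)$, then*
$$\|x_N-x^*\|\le\|x_0-x^*\|+4C_{d,\varepsilon}N^\varepsilon\max_{|\zeta|=1}\Big\|\sum_{n=0}^{N-1}\zeta^ne_n\Big\|.$$

*Proof.* (i) Translate so that $x^*=0$, and write $K=C_{d,\varepsilon}N^\varepsilon$ and $\rho=\mathcal R(e)$. Put $v_n=x_n+e_n$ for $0\le n<N$, and $v_n=0$ otherwise. The sequence $p$ of Lemma 3.1 is a translate of $e$ plus the two terms $x_0$ and $-x_N$. Thus $\mathcal R(p)\le\rho+\|x_0\|+\mathcal E_N$. Firm nonexpansiveness gives
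$$\|x_{n+1}\|^2+\|y_n-z_n\|^2\le\|v_n\|^2\le\|x_n\|^2+2\langle e_n,v_n\rangle .$$
Summing and applying Lemma 3.1(b), we get
$$\mathcal E_N^2\le\|x_0\|^2+2K\rho(\rho+\|x_0\|+\mathcal E_N).$$
Equivalently, $(\mathcal E_N-K\rho)^2\le(\|x_0\|+K\rho)^2+2K\rho^2$, which implies (i).

(ii) Choose $\zeta=\mathrm e^{i\varphi}\cos\varphi$ with $E_\zeta(e)=\mathcal R(e)^2$. Some coordinate of $e$, say $e^1$, has $E_\zeta(e^1)\ge\mathcal R(e)^2/d$. Identify the first coordinate plane with $\mathbb C$, and put $c=e^1+ie^2$. Then
$$E_\zeta(c)+E_{\bar\zeta}(c)=2E_\zeta(e^1)+2E_\zeta(e^2).$$
After changing the sign of $\varphi$ if necessary, $E_\zeta(c)\ge\mathcal R(e)^2/d$. Take two lines in this plane whose reflections compose to the rotation by $2\varphi$. Then $T$ leaves the orthogonal complement invariant and acts on the plane as multiplication by $(1+\mathrm e^{2i\varphi})/2=\zeta$; compare [2]. Now apply Lemma 2.3(i).

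(iii) Repeat the proof of (i) with $\|x_N\|$ in place of $\mathcal E_N$, using Lemma 3.1(a). □

**Remark 3.3.** For linear $T$, part (iii) holds with the factor $d$ in place of $4C_{d,\varepsilon}N^\varepsilon$, by von Neumann's inequality [15] applied to each coordinate of the errors. For nonlinear $T$, the classical bound is $\|x_0-x^*\|+\sum\|e_n\|$. The constant produced by our proof is exponential in $d$.

## 4. The Convergence Criterion

We impose the following condition on the errors:

**(E)** $e_n=f_n+h_n$, where $\sum_n\|f_n\|<\infty$ and $\{h_n\}$ is strictly nonresonant.

It implies $\sum_n\|e_n\|^2<\infty$. We first prove an auxiliary estimate.

**Lemma 4.1.** *Let $T$ be firmly nonexpansive on $\mathbb R^d$, let $Tx^*=x^*$, and assume (E). Let $v_n=x_n+e_n$ and $x_{n+1}=\lambda_nu+(1-\lambda_n)Tv_n$, with $\lambda_n\in[0,1]$. Put $s_n=\|x_n-x^*\|^2$ and $w_n=\|v_n-x^*\|^2-s_n$. Then there are numbers $\tau_a\downarrow0$ such that*
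$$\Big|\sum_{n=a}^{b-1}w_n\Big|\le\tau_a\Big(1+\max_{a\le n<b}s_n\Big)\quad\text{whenever }\sum_{n=a}^{b-1}\lambda_n\le2 .$$

*Proof.* Let $\rho=\max_{a\le n<b}\|v_n-x^*\|$, and let $\delta$ be as in (2.3). Below, $C$ is independent of $a$, $b$ and $j$. Split $[a,b)$ into the pieces $I_j=[a,b)\cap[2^j-1,2^{j+1}-1)$. Apply Lemma 3.1(b), with $\varepsilon=\delta/2$, to the map $T(\cdot+x^*)-x^*$ and the sequence $(v-x^*)_{I_j}$. The corresponding $p$ consists of two boundary terms of norm at most $\rho$ and of the terms $e_{n+1}+\lambda_n(u-Tv_n)$. Thus $\mathcal R(p)\le C(1+\rho)$, and
$$\Big|\sum_{n\in I_j}\langle h_n,v_n-x^*\rangle\Big|\le C2^{-j\delta/2}(1+\rho).$$
Since $w_n=2\langle e_n,v_n-x^*\rangle-\|e_n\|^2$, summation over $j$ gives
$$\Big|\sum_{n=a}^{b-1}w_n\Big|\le C(a+1)^{-\delta/2}(1+\rho)+2\rho\sum_{n\ge a}\|f_n\|+\sum_{n\ge a}\|e_n\|^2 .$$
Finally, $1+\rho\le C(1+\max_{a\le n<b}s_n)$. □

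**Theorem 4.2.** *Let $A,B$ be maximally monotone on $\mathbb R^d$ with $\operatorname{zer}(A+B)\ne\emptyset$. Let $\alpha_n\equiv\alpha\in(0,1]$, and assume (E). For every $x_0$, there is $x^*\in\operatorname{Fix}T$ such that iteration (1.2)–(1.3) has the following properties:*

(i) *$x_n\to x^*$;*

(ii) *$\sum_n\|y_n-z_n\|^2<\infty$;*

(iii) *$\{y_n\}$ and $\{z_n\}$ converge to the solution $J_{\gamma B}x^*$ of (1.1).*

*Proof.* First let $\alpha=1$, and take any $x^*\in\operatorname{Fix}T$. We have $s_{n+1}+\|y_n-z_n\|^2\le s_n+w_n$. Lemma 4.1 with $\lambda_n\equiv0$ gives
$$s_b+\sum_{n=a}^{b-1}\|y_n-z_n\|^2\le s_a+\tau_a\Big(1+\max_{a\le n<b}s_n\Big)\qquad(a<b).$$
Choosing $a$ with $\tau_a\le\frac12$, we see that $\{s_n\}$ is bounded, and (ii) follows. Letting $b\to\infty$ and then $a\to\infty$, we get $\limsup s_n\le\liminf s_n$. So $\|x_n-x^*\|$ converges for every fixed point $x^*$. Since $e_n\to0$ and $v_n-Tv_n\to0$, each cluster point of $\{x_n\}$ is a fixed point. Taking it as $x^*$ proves (i).

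For $\alpha<1$, put $x_n'=x_n+(1-\alpha)e_{n-1}$ and $e_n'=e_n-(1-\alpha)e_{n-1}$, with $e_{-1}=0$. Then $x'_n+e'_n=v_n$ and $x'_{n+1}=T_\alpha v_n$, where $T_\alpha=(1-\alpha)I+\alpha T$ is firmly nonexpansive. By Lemma 2.4, $e'$ satisfies (E). The first part applies to $T_\alpha$ and gives (i) and (ii).

Part (iii) follows from (i), (ii) and Lemma 2.1. □

**Theorem 4.3.** *Let $A,B$ be maximally monotone on $\mathbb R^d$ with $\operatorname{zer}(A+B)\ne\emptyset$, and assume (E). Let $\lambda_n\in(0,1)$ satisfy $\lambda_n\to0$ and $\sum_n\lambda_n=\infty$. For all $x_0$ and $u$, iteration (1.2), (1.4) has the following properties:*

(i) *$x_n\to x^*$, where $x^*$ is the projection of $u$ onto $\operatorname{Fix}T$;*

(ii) *$\{y_n\}$ and $\{z_n\}$ converge to the solution $J_{\gamma B}x^*$ of (1.1).*

*Proof.* The inequality
$$s_{n+1}\le(1-\lambda_n)(s_n+w_n)+\lambda_n\mu_n\tag{4.1}$$
holds with $\mu_n=U:=\|u-x^*\|^2$, by convexity. As in [22], firm nonexpansiveness and $\|x+y\|^2\le\|x\|^2+2\langle y,x+y\rangle$ show that it also holds with
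$$\mu_n=2\langle u-x^*,x_{n+1}-x^*\rangle-\frac{1-\lambda_n}{\lambda_n}\|v_n-Tv_n\|^2.\tag{4.2}$$
Choose $a_0<a_1<\cdots$ with $1\le\sum_{a_j\le n<a_{j+1}}\lambda_n\le2$, and put $M_j=\max_{a_j\le n\le a_{j+1}}s_n$. For $a_j<b\le a_{j+1}$, the products $\pi_n=\prod_{k=n}^{b-1}(1-\lambda_k)$ increase with $n$ and are at most $1$. Iterating (4.1), summing by parts and using Lemma 4.1, we obtain
$$s_b\le\pi_{a_j}s_{a_j}+\sup_{n\ge a_j}\max\{\mu_n,0\}+\tau_{a_j}(1+M_j).\tag{4.3}$$
Moreover, $\pi_{a_j}\le\frac12$ when $b=a_{j+1}$.

Take $\mu_n=U$, and let $j$ be so large that $\tau_{a_j}\le\frac18$. Then (4.3) gives first $M_j\le2s_{a_j}+2U+1$, and then $s_{a_{j+1}}\le\frac34s_{a_j}+2U+1$. Hence $\{x_n\}$ is bounded.

Now take $\mu_n$ from (4.2). Suppose that $\mu_n\ge c>0$ along a subsequence. Along it, $v_n-Tv_n\to0$. Along a further subsequence, $v_n$ and $x_{n+1}$ tend to a fixed point $x'$. Since $\langle u-x^*,x'-x^*\rangle\le0$, this contradicts $\mu_n\ge c$. Thus $\limsup\mu_n\le0$.

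Inequality (4.3) now gives $s_{a_{j+1}}\le\frac12s_{a_j}+o(1)$ and $M_j\le s_{a_j}+o(1)$. This proves (i). Part (ii) follows by continuity and Lemma 2.1. □

We next show that nonresonance is necessary. We regard $\mathbb R^d$ as a subspace of $\mathbb R^{d+2}$.

**Theorem 4.4.** *Suppose that $\{e_n\}\subset\mathbb R^d$ fails to be nonresonant. Then there is a maximally monotone $A$ on $\mathbb R^{d+2}$ with $0\in A0$ such that, for $B=0$, $\alpha_n\equiv1$ and $x_0=0$, the sequence $\{x_n\}$ of (1.2)–(1.3) is unbounded.*

*Proof.* Some real coordinate $\{c_n\}$ of $\{e_n\}$ fails to be nonresonant. Letting the map be the identity in the other $d-1$ coordinates, we see from Lemma 2.1 that it suffices to work in $\mathbb C\times\mathbb R$. We seek a firmly nonexpansive $T$ with $T0=0$ for which the orbit $x_0=0$, $x_{n+1}=T(x_n+(c_n,0))$ is unbounded.

The points $\zeta(\omega)=1/(1+i\omega)$, $\omega\in\mathbb R\setminus\{0\}$, are dense in the circle $|\zeta-\frac12|=\frac12$. For every $\omega_0\in(0,1]$,
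$$\sup\{E_{\zeta(\omega)}(c_{[0,N)}):N\ge1,\ 0<|\omega|\le\omega_0\}=\infty.\tag{4.4}$$
Otherwise, (2.1) at $\zeta(\omega_0)$ would give $\|c\|_2<\infty$. The kernels $\mathsf P_{\zeta(\omega)}$ are uniformly bounded for $|\omega|\ge\omega_0$, so $c$ would be nonresonant.

Let $\mathcal X$ be the set of firmly nonexpansive $T$ such that $T0=0$ and the last coordinate of $v-Tv$ is nonpositive for every $v$. It is a nonempty complete metric space for locally uniform convergence. The set $\mathcal U_M$ of those $T$ whose orbit leaves the closed ball of radius $M$ is open. By Baire's theorem, it suffices to prove that each $\mathcal U_M$ is dense.

For $\kappa>0$, consider the cone $K_\kappa=\{(\xi,t):|\xi|\le\kappa t\}$. Its polar is $K_\kappa^\circ=\{(a,s):s\le-\kappa|a|\}$. Let $T\in\mathcal X$, $\rho>0$ and $\delta\in(0,1)$. In the ball of radius $\rho$, choose a finite $\delta$-net $\{v^k\}$ that avoids the axis $\xi=0$. Choose $\kappa_0$ so that no $v^k$ lies in $K_{\kappa_0}$, and put $T_1=(1-\delta)T+\delta P$, where $P$ is the projection onto $K_{\kappa_0}$.

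Each $v^k-T_1v^k$ has a negative last coordinate. These vectors therefore lie in $K_\kappa^\circ$ for some $\kappa>0$. Since $T_1$ is firmly nonexpansive and $T_10=0$, the set
$$\{(T_1v^k,\ v^k-T_1v^k)\}_k\ \cup\ (K_\kappa\times\{0\})$$
is monotone. Let $A_0$ be a maximally monotone extension. Monotonicity against $K_\kappa\times\{0\}$ gives $\operatorname{ran}A_0\subset K_\kappa^\circ$. Also $J_{A_0}v^k=T_1v^k$, so $J_{A_0}$ is within $2\delta(1+\rho)$ of $T$ on the ball.

Let $\psi(\xi,t)=\sqrt{|\xi|^2+(t+1)^2}-t$, and define
$$A_\omega(\xi,t)=A_0(\xi,t)+(i\omega\xi,0)+\omega^2\partial\psi(\xi,t).$$
The added operators are maximally monotone with full domain, so $A_\omega$ is maximally monotone [3]. Moreover, $J_{A_\omega}\in\mathcal X$ and $\|J_{A_\omega}v-J_{A_0}v\|\le|\omega|\|v\|+2\omega^2$. It remains to find arbitrarily small $\omega$ with $J_{A_\omega}\in\mathcal U_M$.

Suppose that $0<|\omega|\le1$ and that the orbit $(\xi_n,t_n)$ of $J_{A_\omega}$ stays in the ball of radius $M$. Then $t_n$ increases from $0$, and $r_n=(|\xi_n|^2+(t_n+1)^2)^{1/2}$ lies in $[1,M+1]$. The resolvent equation provides $a_n\in\mathbb C$ with
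$$c_n=\big[(1+i\omega)\xi_{n+1}-\xi_n\big]+a_n+\omega^2\xi_{n+1}/r_{n+1},\tag{4.5}$$
$$t_{n+1}-t_n\ge\kappa|a_n|+\omega^2\Big(1-\frac{t_{n+1}+1}{r_{n+1}}\Big)\ge\kappa|a_n|+\frac{\omega^2|\xi_{n+1}|^2}{2(M+1)^2}.$$
Hence $\sum|a_n|\le M/\kappa$ and $\omega^2\sum|\xi_n|^2\le M':=2M(M+1)^2$.

Apply the seminorm $E_{\zeta(\omega)}^{1/2}$ to the three terms of (4.5), restricted to $[0,N)$. Use Lemma 2.3(i) for the first, the $\ell^1$ bound for the second, and $\mathsf P_{\zeta(\omega)}\le8/\omega^2$ for the third. We get
$$E_{\zeta(\omega)}(c_{[0,N)})^{1/2}\le\sqrt{M^2+M'}+M/\kappa+\sqrt{8M'}\quad\text{for all }N.$$
By (4.4), this fails for arbitrarily small $\omega$. □

**Remark 4.5.** In Euclidean spaces and for constant relaxation, Theorem 4.2 contains the summable error condition for (1.2)–(1.3). It also covers the criterion of [22, Theorem 3.2], which forces the errors to be summable. Theorem 4.4 shows that the sufficient condition is within a factor $(n+1)^\varepsilon$ of a necessary one.

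We do not characterize the sequences in between, and the factor cannot simply be omitted. For $e_n=n^{-1}\cos(\log n)$, $n\ge1$, the partial sums are bounded but do not converge, so DRA fails for $A=B=0$. Yet this sequence is nonresonant. Indeed, its Fourier sums are uniformly bounded, as one sees by comparing with $\theta=0$ for $n\le1/|\theta|$ and summing by parts for larger $n$.

**Remark 4.6.** Finite dimension is essential. Let $\{u_j\}$ be the standard basis of $\ell^2(\mathbb Z)$, and let $T$ be the firmly nonexpansive linear map with $Tu_j=\frac12(u_j+u_{j+1})$. Take $e_n=(n+1)^{-s}u_{\lfloor n/2\rfloor}$ with $\frac12<s<\frac34$. By orthogonality, $\mathcal M(e_{[a,b)})=O((a+1)^{1/2-s})$, so (E) holds.

For $n<N$, the vector $T^{N-n}u_{\lfloor n/2\rfloor}$ is a shifted binomial distribution. By Chebyshev's inequality, at least three quarters of its mass lie within $\sqrt N+1$ of $N/2$. For $x_0=0$, the Cauchy–Schwarz inequality therefore gives $\|x_N\|\ge cN^{3/4-s}\to\infty$, with some $c>0$.

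## 5. Applications

Call $\{e_n\}\subset\mathbb R^d$ *admissible* if the conclusions of Theorems 4.2 and 4.3 hold for every solvable problem (1.1) in every Euclidean space containing $\mathbb R^d$, and for all the initial data and parameters allowed there. This includes the feasibility problem
$$\text{find }x\in C\cap D$$
for closed convex sets with nonempty intersection. There $A=N_C$, $B=N_D$, and the resolvents in (1.2) are the projections. By Section 4, (E) implies admissibility, and admissibility implies nonresonance.

**Theorem 5.1.** (i) *Let $\{e_n\}$ be a martingale difference sequence in $\mathbb R^d$ with $\|e_n\|\le K(n+1)^{-s}$, where $K$ is a constant and $s>\frac12$. Then $\{e_n\}$ is almost surely admissible.*

(ii) *Let $e_n\in\mathbb R^d$ be the Taylor coefficients of a function that is holomorphic in the unit disc and Hölder continuous, with any positive exponent, on its closure. Then $\{e_n\}$ is admissible.*

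(iii) *No sequence with $\sum_n\|e_n\|^2=\infty$ is admissible. In particular, (i) fails for $s=\frac12$.*

*Proof.* (i) We use the argument of Salem and Zygmund [18]. Fix $2\le a<b\le2a$ and $\theta$. Apply Azuma's inequality to the real and imaginary parts of each coordinate. It gives
$$\Pr\Big(\Big\|\sum_{n=a}^{b-1}e_n\mathrm e^{-in\theta}\Big\|>a^{1/2-s}\log a\Big)\le4d\exp(-c\log^2a),$$
where $c>0$ depends only on $d$ and $K$. These bounds are summable over all $a$, all $b$, and a uniform grid of $a^2$ values of $\theta$. Between neighboring grid points, the sum changes by $O(a^{-s})$. By the Borel–Cantelli lemma, almost surely $\mathcal M(e_{[a,b)})=O(a^{1/2-s}\log a)$. Lemma 2.4 gives (E).

(ii) If $\delta\in(0,1)$ is a Hölder exponent, then the $a$-th partial sum approximates the function on the unit circle within $O(a^{-\delta}\log a)$ [24, Chapter II]. Hence $\mathcal M(e_{[a,b)})=O(a^{-\delta}\log a)$, and Lemma 2.4 applies.

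(iii) Combine $\|c\|_2\le\mathcal R(c)$ with Theorem 4.4. □

**Remark 5.2.** In martingale proofs such as those of [5, 16], the exceptional null set depends on the problem. In Theorem 5.1(i), one null set serves for all problems. The operators and the starting point may therefore be chosen with knowledge of the entire error sequence.

**Theorem 5.3.** *Let $0<\beta<1$ and $s>0$, let $v$ be a unit vector in $\mathbb R^d$, and put $e_n=n^{-s}\cos(n^\beta)\,v$ for $n\ge1$, with $e_0=0$. Then the following hold:*

(i) *if $s>1-\beta/2$, then $\{e_n\}$ is admissible;*

(ii) *if $s<1-\beta/2$, then the unrelaxed algorithm is unbounded for some solvable problem in $\mathbb R^{d+2}$.*

*Proof.* (i) Van der Corput's estimate [10, Theorem 2.2] states that $\sum_{n\in I}\mathrm e^{i\Phi(n)}=O(|I|\lambda^{1/2}+\lambda^{-1/2})$ when $|\Phi''|$ is comparable to $\lambda$ on the interval $I$. Apply it to $\Phi(x)=\pm x^\beta-\theta x$ on subintervals of $[a,2a]$, with $\lambda=a^{\beta-2}$, and sum by parts. This gives $\mathcal M(e_{[a,b)})=O(a^{1-\beta/2-s})$ for $b\le2a$. Lemma 2.4 gives (E).

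(ii) Let $a$ be large, and put $\ell=\lfloor a^{1-\beta}/4\rfloor$. On any $\ell$ consecutive integers in $[a,2a)$, the phase $n^\beta$ varies by at most $\frac14$. Also, $\cos(n^\beta)\ge\frac12$ for a fixed positive proportion of the $n\in[a+\ell,2a)$. Hence $\|b_\ell*e_{[a,2a)}\|_2^2\ge ca^{1-2s}$ for some $c>0$. By Lemma 2.3(ii) with $\theta_0=0$,
$$\mathcal R(e_{[a,2a)})^2\ge c'a^{2-\beta-2s}\to\infty .$$
So $\{e_n\}$ fails to be nonresonant, and Theorem 4.4 applies. □

**Remark 5.4.** In Theorem 5.3, the series $\sum e_n$ converges for $s>1-\beta$, and it converges absolutely only for $s>1$. The threshold for DRA lies halfway between these two values. Thus convergence of the error series is not sufficient, and absolute convergence is not necessary.
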